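# Perfect simulation in polynomial time for weakly correlated Poisson random variables conditioned to be positive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlated Poisson random variables are overlapping sums of independent Poisson summands. Suppose that each summand enters at most $\Delta$ of the sums and that correlated sums have means within a factor $K$ of each other. Let $\lambda$ be the smallest mean, capped at 1. We show that if all covariances are at most $c(\Delta,K)\lambda^\Delta$, then the collection conditioned to be positive can be sampled perfectly in expected time polynomial in $1/\lambda$ and the size of the data. The means may be arbitrarily small, so the result applies far outside the range of the Lovász local lemma. For each $\Delta\ge3$ the order $\lambda^\Delta$ is best possible: for small fixed $\lambda$, no polynomial-time sampler can handle covariances up to $5\lambda^\Delta$ unless NP = RP.

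## 1 Introduction

Cai & Kendall [4] used *Coupling from the Past* (CFTP) [17] to simulate correlated Poisson random variables $X_1,\dots,X_k$ conditioned to be positive. This also simulates a Boolean model conditioned to cover $k$ points, a problem treated earlier by Kendall & Thönnes [10]. Their main theorem [4, Theorem 2] says that the algorithm stops almost surely and returns the correct distribution. It gives no bound on the running time. In their experiments the algorithm failed to coalesce at low intensity, and they left that case as a challenge.

Polynomial bounds have since been obtained for the equivalent problems of sampling set covers and hypergraph independent sets. Hermon, Sly & Zhang [8] proved rapid mixing, and Qiu, Wang & Zhang [18] gave a perfect sampler, under conditions of local lemma type. Liu, Wang, Yin, Zhang & Zhou [14] sample exactly, for general constraints, when $4ep(D+1)^2\le1$; see also [1, 9]. In the present problem $p=\max_i\mathbb P[X_i=0]$, and $D$ bounds the number of variables correlated with any one of them. These results all require the means to be large enough to make each event $X_i=0$ unlikely. The correlation decay results of [2, 16] require the individual summands to have large enough means once they may be shared by three or more variables. Small means can be handled when each summand is shared by at most two variables, which is the case of weighted edge covers [15].

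The purpose of this paper is to treat small means when each summand is shared by up to $\Delta$ variables, for any fixed $\Delta$. Let $\lambda$ be the smallest mean, capped at 1, and suppose that correlated variables have means within a factor $K$ of each other. Theorem 2 gives a perfect sampler with polynomial expected running time whenever

$$\operatorname{Cov}(X_i,X_j)\;\le\;c(\Delta,K)\,\lambda^\Delta\qquad\text{for all } i\ne j .$$

Under the same assumptions it shows that the Markov chain Monte Carlo (McMC) chain of [4] has a spectral gap bounded below independently of $k$. Here $p$ may be arbitrarily close to 1 and $D$ is unrestricted. The covariances need only be small one at a time: the correlation coefficients of $X_i$ with the other variables may add up to $\Delta-1$. Theorem 3 shows that, for $\Delta\ge3$ and small equal means, the problem becomes NP-hard if $c(\Delta,K)$ is replaced by 5. For fixed $\Delta$ this locates the computational threshold up to a constant factor as $\lambda\to0$. To our knowledge no polynomial-time sampler, even an approximate one, was previously known under these assumptions.

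The proof starts from the Bochner identity for birth-death processes, due to Kondratiev & Lytvynov [12] and Boudou, Caputo, Dai Pra & Posta [3]. The idea of discarding a positive semidefinite part of the interaction goes back to Kondratiev, Kuna & Ohlerich [11]. It underlies recent mixing results beyond the uniqueness threshold by Chen, Chen, Chen, Yin & Zhang [5] and Göbel et al. [6]. These arguments work with families of configurations from which any particle may be removed, and the positivity constraint forbids this. If every $X_i$ has a substantial summand of its own, then summing these out softens the constraint and the arguments apply. In general there are no such summands. Our contribution is an extended state-space in which each violated constraint carries a temporary *repair*, together with a proof that the resulting bias can be cancelled exactly without losing the spectral gap. The last step, from a spectral gap to a perfect sample, is the method of Göbel, Liu, Manurangsi & Pappik [7].

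The paper is arranged as follows. In §2 we state the assumptions, describe the algorithm, and construct the extended state-space. In §3 a sequence of lemmas leads to the main result, Theorem 2. This is applied to the conditional Boolean model in §4. Sharpness is proved in §5, and §6 contains some final comments.

## 2 Weakly correlated Poisson random variables conditioned to be positive

Let $S=\{1,\dots,k\}$, and let $\mathcal A$ be a family of $m$ non-empty subsets with union $S$. To each $A\in\mathcal A$ attach a rate $\mu_A>0$ and an independent Poisson variable $Y_A$ of mean $\mu_A$. Put

$$X_i=\sum_{A\ni i}Y_A,\qquad \lambda_i=\mathbb E[X_i]=\sum_{A\ni i}\mu_A,\qquad \lambda_{ij}=\operatorname{Cov}(X_i,X_j)=\sum_{A\ni i,j}\mu_A,$$

$$\lambda=\min\{1,\lambda_1,\dots,\lambda_k\},\qquad \ell=\max_{A\in\mathcal A}\max\{1,\mu_A,\log(1/\mu_A)\}.$$

Fix an integer $\Delta\ge2$ and a real number $K\ge1$, and define

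$$\theta=2^{-\Delta-1},\qquad \alpha=\frac1{2^9K\Delta^42^\Delta},\qquad \delta=\frac{\alpha\theta}{4\Delta2^\Delta},\qquad c=c(\Delta,K)=\frac{\delta^\Delta}{4\Delta^2}. \tag{1}$$

Throughout §§2–3 we assume the following conditions:

1. $|A|\le\Delta$ for all $A\in\mathcal A$;
2. $\lambda_j\le K\lambda_i$ whenever $\lambda_{ij}>0$;
3. $\lambda_{ij}\le c\lambda^\Delta$ whenever $i\neq j$.

For example, let every set have $\Delta$ points and rate $\lambda/d$, let every point lie in $d$ sets, and let two points share at most one set. For any $\lambda\in(0,1]$ the conditions then hold with $K=1$ once $d\ge\lambda^{1-\Delta}/c$.

A *configuration* is a vector $\eta=(\eta_A:A\in\mathcal A)$ of nonnegative integers. We view it as a collection of $|\eta|$ distinguishable *grains*, of which $\eta_A$ are copies of the set $A$. We write $\eta+A$ for the addition of a copy of $A$, and $\eta-g$ for the removal of the grain $g$. The Poisson weight $p(\eta)=\prod_A\mu_A^{\eta_A}/\eta_A!$ satisfies

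$$p(\eta)\,\mu_A=p(\eta+A)\,(\eta_A+1). \tag{2}$$

Let $U(\eta)$ be the set of points lying in no grain, and call $\eta$ a *cover* if $U(\eta)=\emptyset$. The target distribution is the law of $Y=(Y_A)$ given that all $X_i$ are positive. It is $\pi_0(\zeta)=p(\zeta)/Z$ on covers $\zeta$, where $Z$ is the normalizing constant.

### 2.1 McMC for the conditioned collection

In the McMC chain of [4, §2.1], copies of $A$ are born at rate $\mu_A$, and each grain dies at unit rate unless this would uncover a point. The chain is reversible with respect to $\pi_0$, with Dirichlet form

$$\mathcal E_0(f)=\sum_\zeta\pi_0(\zeta)\sum_A\mu_A\big(f(\zeta+A)-f(\zeta)\big)^2=\sum_\zeta\pi_0(\zeta)\sum_{\substack{g\in\zeta\\ \zeta-g\text{ a cover}}}\big(f(\zeta)-f(\zeta-g)\big)^2. \tag{3}$$

Our algorithm uses a finite relative of this chain. Under $\pi_0$ the support $\omega=\{A:Y_A>0\}$ has law

$$\hat\pi(\omega)\;\propto\;\prod_{A\in\omega}(e^{\mu_A}-1)$$

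on the subfamilies of $\mathcal A$ with union $S$. Given $\omega$, the variables $Y_A$ with $A\in\omega$ are independent Poisson variables, each conditioned to be positive.

Let $\Gamma$ be the lazy Metropolis chain for $\hat\pi$. With probability $1/2$ it does nothing. Otherwise it picks $A\in\mathcal A$ uniformly, forms $\omega'$ by toggling the membership of $A$ in $\omega$, and moves to $\omega'$ with probability $\min\{1,\hat\pi(\omega')/\hat\pi(\omega)\}$.

### 2.2 From a spectral gap to a perfect sample in a general context

The following result is due to Göbel, Liu, Manurangsi & Pappik [7]. We include the short proof.

**Theorem 1** *Let $\Gamma$ be a transition matrix on a finite set, reversible with respect to a positive distribution $\hat\pi$. Suppose that the eigenvalue 1 is simple and that all other eigenvalues lie in $[0,1-\gamma]$. Let $0<\varepsilon<1/2$, let $t\ge\gamma^{-1}\log\big(1/(\varepsilon\min\hat\pi)\big)$, and fix a state $\omega_0$. Then*

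$$a(\omega)=\frac{(1-\varepsilon)\,\hat\pi(\omega)}{\Gamma^t(\omega_0,\omega)}\;\in\;[1-2\varepsilon,\,1]\qquad\text{for all }\omega.$$

*If $\omega$ is drawn from $\Gamma^t(\omega_0,\cdot)$ and accepted with probability $a(\omega)$, then acceptance has probability $1-\varepsilon$ and an accepted state has law $\hat\pi$.*

**Proof :** The spectral decomposition gives $|\Gamma^t(\omega_0,\omega)/\hat\pi(\omega)-1|\le(1-\gamma)^t/\min\hat\pi\le\varepsilon$, which yields the bounds on $a(\omega)$. The probability of drawing and accepting $\omega$ is $(1-\varepsilon)\hat\pi(\omega)$. $\square$

Thus $a(\omega)$ need only be evaluated with probability $2\varepsilon$, and an exponentially expensive evaluation is affordable. Table 1 gives the resulting algorithm. It uses the finite constant

$$C_\Delta=2+4(\Delta+1)^2\sum_{n\ge1}n^{\Delta+1}\,2^{\Delta n}\,\theta^{\max\{n-\Delta-1,\,0\}}. \tag{4}$$

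```
Exact-CCP:
    ε ← 8^(−m);   t ← ⌈10 C_Δ λ^(−Δ) m² ℓ²⌉
    repeat
        ω ← state of Γ after t steps, started from the full family 𝒜
        u ← Uniform(0,1)
        if u ≤ 1 − 2ε then accept
        else
            compute a(ω) by t vector-matrix multiplications
            if u ≤ a(ω) then accept
    until accept
    for A ∈ 𝒜 repeat
        if A ∈ ω then Y_A ← Poisson(μ_A) conditioned to be positive
        else Y_A ← 0
    return (Y_A : A ∈ 𝒜)
```

Table 1: `Exact-CCP` algorithm

### 2.3 An extended state-space

To justify the choice of $t$ we need a lower bound on the spectral gap. We obtain it from an auxiliary process, which is used only in the analysis. Put $w=\delta\lambda$, and let $q_i(A)=\mu_A/\lambda_i$ for $A\ni i$. Thus $q_i$ is a probability distribution on the sets containing $i$.

**Definition 1** *A* state *is a pair $x=(\eta,\sigma)$. Here $\eta$ is any configuration, and $\sigma$ assigns to each $i\in U(\eta)$ a* repair *$\sigma_i\in\mathcal A$ containing $i$. The* completion *and the* weight *of $x$ are*

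$$\bar x=\eta+\sum_{i\in U(\eta)}\sigma_i,\qquad \nu(x)=p(\eta)\prod_{i\in U(\eta)}w\,q_i(\sigma_i).$$

*For a cover $\zeta$ put $H(\zeta)=p(\zeta)^{-1}\sum_{x:\bar x=\zeta}\nu(x)\ge1$. Finally put*

$$\Phi(x)=-\log H(\bar x),\qquad \pi(x)=\nu(x)e^{\Phi(x)}/Z.$$

Every completion is a cover. By the definition of $H$, the measure $\pi$ is a probability distribution under which $\bar x$ has law $\pi_0$.

We write $\eta(x)$ for the configuration of $x$, and abbreviate $U=U(\eta(x))$. Let $x^A$ be the state obtained by adding $A$ to $\eta(x)$ and discarding the repairs of the points of $A\cap U$. These operations commute, and we write $x^{AB}=(x^A)^B$.

In the reverse direction, let $g$ be a copy of $A$ in $\eta(y)$. Its *private set* is

$$P_g=U(\eta(y)-g)\setminus U(\eta(y)).$$

Different grains of $\eta(y)$ have disjoint private sets. Let $D_A(y,\cdot)$ be the law of the state obtained by removing $g$ and drawing independent repairs $\sigma_i\sim q_i$ for $i\in P_g$.

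The auxiliary process has births and deaths. Each grain of $\eta(y)$ dies at unit rate, the new state being drawn from the corresponding $D_A(y,\cdot)$. The birth $x\to x^A$ occurs at rate

$$r_A(x)=\mu_A\,w^{-|A\cap U|}\,e^{\Phi(x^A)-\Phi(x)}. \tag{5}$$

Equation (2) gives detailed balance:

$$Q(x,A):=\pi(x)r_A(x)=\pi(x^A)\,\eta_A(x^A)\prod_{i\in A\cap U}q_i(\sigma_i)=\pi(x^A)\,\eta_A(x^A)\,D_A(x^A,x). \tag{6}$$

With $\nabla_Af(x)=f(x^A)-f(x)$, the generator is $\mathcal L=\mathcal L^++\mathcal L^-$, where

$$\mathcal L^+f=\sum_Ar_A\nabla_Af,\qquad \mathcal L^-f=\sum_A\eta_A\,(D_Af-f).$$

Its Dirichlet form is $\mathcal E(f)=\sum_{x,A}Q(x,A)\,(\nabla_Af(x))^2$.

## 3 Properties of the algorithm

Lemmas 1–4 show that the correction $\Phi$ is a weak interaction. Lemmas 5 and 6 establish a spectral gap for the auxiliary process, and Lemma 7 transfers it to $\pi_0$.

For a cover $\zeta$ and $T\subseteq S$, let $N_\zeta(T)$ be the set of grains of $\zeta$ which meet $T$. Join two points of $T$ if some grain contains both. We call $T$ *$\zeta$-connected* if this graph is connected, and we speak of the *components* of $T$ in the same sense. Different components meet disjoint sets of grains. Since $\zeta$ is a cover, $|T|\le\Delta|N_\zeta(T)|$.

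**Lemma 1** *Let $R_0$ be a non-empty set of grains of a cover $\zeta$. There are at most $2^{\Delta n}$ sets $T$ such that $|N_\zeta(T)|=n$, $R_0\subseteq N_\zeta(T)$, and every component of $T$ meets a grain of $R_0$. In particular, at most $2^{\Delta n}$ connected sets $T$ with $|N_\zeta(T)|=n$ meet a given grain, or contain a given point.*

**Proof :** Fix an order on the grains, and start with a list consisting of $R_0$. Repeatedly read the next grain $g$ on the list, record $g\cap T$, and append in order all unlisted grains which meet $g\cap T$. The final list is $N_\zeta(T)$, and the union of the $n$ records is $T$. Given the earlier records, each record has at most $2^\Delta$ possible values. $\square$

A *marking* of a cover $\zeta$ is a set $R$ of its grains together with a bijection $\rho:R\to U(\zeta-R)$ such that $\rho(g)\in g$ for all $g\in R$. Its weight is $\prod_{g\in R}w/\lambda_{\rho(g)}$, and each factor is at most $\delta$.

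A marking determines a state with completion $\zeta$: take $\eta=\zeta-R$, and let $g$ be the repair of $\rho(g)$. Each state $x$ with $\bar x=\zeta$ arises from exactly $\prod_A\zeta_A!/\eta_A(x)!$ markings, whose total weight is $\nu(x)/p(\zeta)$. Hence $H(\zeta)$ is the total weight of all markings of $\zeta$. Moreover, the law of $x$ under $\pi$ given $\bar x=\zeta$ is produced by choosing a marking with probability proportional to its weight.

**Lemma 2** *For this random marking, and any set $R_0$ of grains of $\zeta$, we have $\mathbb P[R\supseteq R_0]\le2\theta^{|R_0|}$.*

**Proof :** We may assume $R_0\neq\emptyset$. Consider a marking with $R\supseteq R_0$ and put $T=U(\zeta-R)$, so that $R=N_\zeta(T)$. Let $T'$ be the union of the components of $T$ which meet a grain of $R_0$.

Removing the grains of $N_\zeta(T\setminus T')$ uncovers exactly $T\setminus T'$. So the restriction of $\rho$ to these grains is again a marking, and the total weight of the possible restrictions is at most $H(\zeta)$. If $|N_\zeta(T')|=n$, then Lemma 1 allows at most $2^{\Delta n}$ choices of $T'$, and there are at most $\Delta^n$ choices of $\rho$ on $N_\zeta(T')$. The probability is therefore at most $\sum_{n\ge|R_0|}(\Delta2^\Delta\delta)^n$, and $\Delta2^\Delta\delta\le\theta\le1/2$. $\square$

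The next lemma uses the theorem of Kotecký & Preiss [13], in the following form. Take a finite set of *polymers* with real weights $v(T)$ and a symmetric reflexive relation $\nsim$ of incompatibility. For a set $\mathcal C$ of polymers, let $\Xi(\mathcal C)$ be the sum, over its pairwise compatible subsets, of the product of the weights. Suppose that nonnegative functions $a_1,a_2$ satisfy

$$\sum_{T'\nsim T}|v(T')|\,e^{a_1(T')+a_2(T')}\le a_1(T)\qquad\text{for all }T. \tag{7}$$

Then every $\Xi(\mathcal C)$ is positive. The numbers $\varphi(\mathcal C)=\sum_{\mathcal B\subseteq\mathcal C}(-1)^{|\mathcal C\setminus\mathcal B|}\log\Xi(\mathcal B)$ sum to the logarithm of the full partition function, and vanish unless $\mathcal C$ is connected under $\nsim$. Furthermore

$$\sum_{\mathcal C\nsim T}|\varphi(\mathcal C)|\exp\Big(\sum_{T'\in\mathcal C}a_2(T')\Big)\le a_1(T), \tag{8}$$

where $\mathcal C\nsim T$ means that some member of $\mathcal C$ is incompatible with $T$.

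**Lemma 3** *For covers $\zeta$ we can write $\log H(\zeta)=\sum_{\emptyset\ne V\subseteq S}h_\zeta(V)$, where $h_\zeta(V)$ depends only on the grains meeting $V$, vanishes unless $V$ is $\zeta$-connected, and satisfies*

$$\sum_{V\ni i}|h_\zeta(V)|\,\theta^{-|N_\zeta(V)|}\le\alpha\qquad\text{for all }i\in S. \tag{9}$$

**Proof :** Let $\rho:R\to S$ be an injection with $\rho(g)\in g$ for all $g$. By inclusion-exclusion,

$$\mathbf 1[\rho(R)=U(\zeta-R)]=\sum_{T:\ \rho(R)\subseteq T\subseteq U(\zeta-R)}(-1)^{|T|-|R|}.$$

The first inclusion gives $R\subseteq N_\zeta(T)$, and the second is equivalent to $N_\zeta(T)\subseteq R$. Consequently $H(\zeta)=\sum_{T\subseteq S}v(T)$, where

$$v(T)=(-1)^{|T|-|N_\zeta(T)|}\sum_{\rho}\ \prod_{g\in N_\zeta(T)}\frac w{\lambda_{\rho(g)}}$$

and $\rho$ runs over the injections $N_\zeta(T)\to T$ with $\rho(g)\in g$. The weight $v$ is multiplicative over components, and $|v(T)|\le(\Delta\delta)^{|N_\zeta(T)|}$. So $H(\zeta)$ is a polymer partition function. Its polymers are the non-empty $\zeta$-connected sets, and $T\nsim T'$ when $N_\zeta(T)\cap N_\zeta(T')\neq\emptyset$.

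For each grain $g$ add a dummy polymer of weight zero, whose set of grains is declared to be $\{g\}$. Take $a_1(T)=\alpha|N_\zeta(T)|$ and $a_2(T)=|N_\zeta(T)|\log(1/\theta)$. By Lemma 1 and (1), the left side of (7) is at most

$$|N_\zeta(T)|\sum_{n\ge1}\big(\Delta2^\Delta\delta\,e^\alpha/\theta\big)^n\le|N_\zeta(T)|\sum_{n\ge1}(\alpha/2)^n\le a_1(T).$$

Let $h_\zeta(V)$ be the sum of $\varphi(\mathcal C)$ over the sets $\mathcal C$ of genuine polymers with union $V$. The polymers inside $V$, their weights and their incompatibilities are determined by the grains meeting $V$. If $\mathcal C$ is connected under $\nsim$, then its union is $\zeta$-connected. Finally, (9) follows by applying (8) to the dummy polymer of a grain containing $i$, since $|N_\zeta(V)|\le\sum_{T\in\mathcal C}|N_\zeta(T)|$. $\square$

We now control the second difference

$$\psi(x,A,B)=\Phi(x^{AB})-\Phi(x^A)-\Phi(x^B)+\Phi(x).$$

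Birth rates can be very large, so it is essential that the sum in (11) below is weighted by death rates.

**Lemma 4** *For all $x,A,B$ we have*

$$\tfrac12\le e^{\Phi(x^A)-\Phi(x)}\le2,\qquad |\psi(x,A,B)|\le4\alpha\Delta^2\le\tfrac14. \tag{10}$$

*For every state $u$ and every $A\in\mathcal A$ we have*

$$\sum_B\eta_B(u)\sum_xD_B(u,x)\,|\psi(x,A,B)|\le\tfrac1{16}. \tag{11}$$

**Proof :** Fix $u=(\eta,\sigma)$ and $A$. The covers $\bar u$ and $\overline{u^A}$ differ only in grains contained in

$$M=A\cup\bigcup_{i\in A\cap U(\eta)}\sigma_i,$$

and $|M|\le\Delta^2$. Lemma 3 gives $|\Phi(u^A)-\Phi(u)|\le2\alpha\Delta^2$. As $u$ and $A$ are arbitrary, (10) follows.

The left side of (11) is $\sum_{g\in\eta}\mathbb E|\psi(x,A,B)|$, where $g$ is a copy of $B$ and $x$ is obtained from $u$ by the death of $g$. Thus $x^B=u$ and $x^{AB}=u^A$. At most $\Delta$ grains have $P_g\cap A\neq\emptyset$, and together they contribute at most $4\alpha\Delta^3$.

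Consider any other grain $g$. Let $\sigma_l$, for $l\in P_g$, be the new repairs, and put

$$M_g=g\cup\bigcup_{l\in P_g}\sigma_l,\qquad \zeta'=\zeta-g+\sum_{l\in P_g}\sigma_l\quad\text{for }\zeta\in\{\bar u,\overline{u^A}\}.$$

Since $P_g\cap A=\emptyset$, the two covers $\zeta'$ are $\bar x$ and $\overline{x^A}$. Expand $\psi$ by Lemma 3. The four terms belonging to $V$ cancel unless $V$ meets both $M$ and $M_g$. Hence

$$|\psi(x,A,B)|\le\sum_{\zeta=\bar u,\,\overline{u^A}}\ \ \sum_{\xi=\zeta,\,\zeta'}\ \ \sum_{i\in M}\ \sum_{\substack{V\ni i\\V\cap M_g\ne\emptyset}}|h_\xi(V)|. \tag{12}$$

Suppose that $V$ gives a non-zero term in the innermost sum. Then $V$ is $\xi$-connected, so it contains a path from $i$ to $M_g$ of which only the last point lies in $M_g$. Let $T$ be the set of points of this path; it is $\{i\}$ if $i\in M_g$. No grain used by a step of the path is contained in $M_g$, so these grains belong to both $\zeta$ and $\zeta'$. Therefore $T$ is $\zeta$-connected. Also $|N_\xi(V)|\ge|N_\zeta(T)|-1$, because at most one grain of $\zeta$ is missing from $\xi$. By (9), the innermost sum in (12) is at most

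$$\alpha\sum_{\substack{T\ni i\\T\ \zeta\text{-connected}}}\theta^{|N_\zeta(T)|-1}\,\mathbf 1[T\cap M_g\neq\emptyset].$$

Only the indicator now depends on $g$ and the new repairs. Let $n=|N_\zeta(T)|$. At most $n$ grains of $\eta$ meet $T$. If $g$ misses $T$, then $M_g$ can meet $T$ only if some new repair $\sigma_l$ contains a point $j\in T$ with $j\ne l$. For given $l$ and $j$ this has probability $\lambda_{lj}/\lambda_l$. Conditions 1 and 2 give

$$\sum_{l\ne j}\frac{\lambda_{lj}}{\lambda_l}\le K\sum_{l\ne j}\frac{\lambda_{lj}}{\lambda_j}\le K(\Delta-1).$$

Since the private sets are disjoint, it follows that

$$\sum_g\mathbb P[T\cap M_g\ne\emptyset]\le n+K(\Delta-1)|T|\le K\Delta^2n.$$

Lemma 1 now bounds the left side of (11) by

$$4\alpha\Delta^3+4\Delta^2\cdot\alpha K\Delta^2\sum_{n\ge1}n\,2^{\Delta n}\theta^{n-1}=4\alpha\Delta^3+16\alpha K\Delta^42^\Delta\le\frac{17}{512}<\frac1{16}.\qquad\square$$

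Next we derive the Bochner identity. The calculation follows [3, 12], but the randomness of the repairs produces an extra term

$$\mathcal V(f)=\sum_y\pi(y)\sum_A\eta_A(y)\operatorname{Var}_{D_A(y,\cdot)}(f).$$

Define the weight, symmetric in $A$ and $B$,

$$W(x,A,B)=\pi(x)\,r_A(x)\,r_B(x)\,w^{|A\cap B\cap U|}\,e^{\psi(x,A,B)}.$$

In the next two lemmas, unlabelled sums run over all $(x,A,B)$, and norms and inner products are those of $L^2(\pi)$. We abbreviate

$$a=\nabla_Af(x),\qquad b=\nabla_Bf(x),\qquad d=\nabla_A\nabla_Bf(x).$$

**Lemma 5** *For finitely supported $f$,*

$$\|\mathcal Lf\|^2=\mathcal E(f)-\mathcal V(f)+\sum Wd^2+I+J,$$

*where*

$$I=\sum\pi\,r_Ar_B\big(1-w^{|A\cap B\cap U|}\big)\,ab,\qquad J=\sum W\,(e^{-\psi}-1)\,ab.$$

**Proof :** Write $y=x^{AB}$. By (5), $W=Z^{-1}\nu(x)\mu_A\mu_B\,w^{-|(A\cup B)\cap U|}e^{\Phi(y)}$. Using (2), we obtain two further expressions:

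$$W=Q(x^B,A)\,\eta_B(x^B)\,D_B(x^B,x), \tag{13}$$

$$W=\pi(y)\,\eta_A(y)\big(\eta_B(y)-\mathbf 1[A=B]\big)\prod_{i\in(A\cup B)\cap U}q_i(\sigma_i). \tag{14}$$

Clearly $\|\mathcal L^+f\|^2=\sum\pi\,r_Ar_B\,ab$. Since $\nabla_Af(x^B)=a+d$, Equation (13) and symmetry give

$$2\langle\mathcal L^+f,\mathcal L^-f\rangle=-\sum W\big((a+d)b+(b+d)a\big).$$

Expand $(\mathcal L^-f(y))^2$ over ordered pairs of grains of $\eta(y)$. The diagonal pairs contribute

$$\sum_y\pi(y)\sum_A\eta_A(y)\big(D_Af(y)-f(y)\big)^2=\mathcal E(f)-\mathcal V(f).$$

For the other pairs use (14), holding $y,A,B$ fixed. The repairs which $x^B$ has in addition to those of $y$ sit on $(A\setminus B)\cap U$. Those of $x^A$ sit on the disjoint set $(B\setminus A)\cap U$. Under the product in (14), the states $x^B$ and $x^A$ are therefore independent, with laws $D_A(y,\cdot)$ and $D_B(y,\cdot)$. So the off-diagonal pairs contribute $\sum W(a+d)(b+d)$.

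Finally $(a+d)(b+d)-(a+d)b-(b+d)a=d^2-ab$, and $\sum(\pi\,r_Ar_B-W)\,ab=I+J$. $\square$

**Lemma 6** *For every bounded function $f$ of the state, $\operatorname{Var}_\pi(f)\le2\,\mathcal E(f)$.*

**Proof :** First let $f$ be finitely supported. We estimate $I$ and $J$ in turn.

*The term $I$.* By the Bonferroni inequalities, $1-w^n=n(1-w)-e_n$ with $0\le e_n\le\binom n2$. By (10) and condition 3,

$$\sum_Br_B(x)\binom{|A\cap B|}2\le2w^{-\Delta}\sum_{\{i,j\}\subseteq A,\ i\neq j}\lambda_{ij}\le\Delta^2c\,\delta^{-\Delta}=\tfrac14.$$

Using $|ab|\le(a^2+b^2)/2$, symmetry, and $1-w\ge1/2$, we find

$$I\ \ge\ \frac12\sum_x\pi(x)\sum_{i\in U}\Big(\sum_{A\ni i}r_A(x)\nabla_Af(x)\Big)^2-\frac14\mathcal E(f). \tag{15}$$

We claim that the first term on the right is at least $\mathcal V(f)$. For $i\in U$, let $\operatorname{Var}_if(x)$ be the variance of $f$ when $\sigma_i$ alone is redrawn from $q_i$. Put

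$$s_i(x)=\sum_{A\ni i}r_A(x),\qquad f_i(x)=\frac{\sum_{A\ni i}Q(x,A)f(x^A)}{\sum_{A\ni i}Q(x,A)}.$$

The Efron–Stein inequality for the product measures $D_A(y,\cdot)$, together with (6), gives

$$\mathcal V(f)\le\sum_x\pi(x)\sum_{i\in U}s_i(x)\operatorname{Var}_if(x).$$

For $i\in A\cap U$ the state $x^A$ does not depend on $\sigma_i$. By (6), $Q(x,A)$ depends on $\sigma_i$ only through the factor $q_i(\sigma_i)$. The same is then true of $\pi(x)s_i(x)$, while $f_i(x)$ does not depend on $\sigma_i$ at all. A variance is at most the mean square deviation from any constant, so

$$\mathcal V(f)\le\sum_x\pi(x)\sum_{i\in U}s_i(x)\big(f(x)-f_i(x)\big)^2=\sum_x\pi(x)\sum_{i\in U}\frac1{s_i(x)}\Big(\sum_{A\ni i}r_A(x)\nabla_Af(x)\Big)^2.$$

For $i\in U$, Equations (5) and (10) give $s_i(x)\ge\lambda_i/(2w)\ge2$. This proves the claim, and so $I\ge\mathcal V(f)-\mathcal E(f)/4$.

*The term $J$.* By (10), $|e^{-\psi}-1|\le2|\psi|$ and $4|\psi|\le1$. Symmetry and the inequality $a^2\le2(a+d)^2+2d^2$ give

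$$|J|\le2\sum W|\psi|\,a^2\le\sum Wd^2+4\sum W|\psi|\,(a+d)^2.$$

In the last sum put $u=x^B$, so that $a+d=\nabla_Af(u)$. By (13) and (11) that sum is at most $\mathcal E(f)/16$. Thus $|J|\le\sum Wd^2+\mathcal E(f)/4$.

Lemma 5 now yields

$$\|\mathcal Lf\|^2\ \ge\ \tfrac12\,\mathcal E(f)=\tfrac12\langle f,-\mathcal Lf\rangle. \tag{16}$$

*Passage to the Poincaré inequality.* We check that $\mathcal L$ is essentially self-adjoint on the finitely supported functions. As it is symmetric and non-positive, it suffices to show that $f=0$ whenever $f\in L^2(\pi)$ satisfies $\mathcal Lf=f$ pointwise.

The total birth rate is bounded by a constant $r^*$, and the total death rate is $|\eta|$. Let $\chi_n=\min\{1,\max\{0,2-|\eta|/n\}\}$. Summation by parts gives

$$\|\chi_nf\|^2=\langle\chi_n^2f,\mathcal Lf\rangle=-\mathcal E(\chi_nf)+\sum_{x,A}Q(x,A)f(x)f(x^A)(\nabla_A\chi_n(x))^2\le\frac{r^*+2n}{2n^2}\|f\|^2.$$

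Letting $n\to\infty$ shows that $f=0$.

Hence the inequality $\|\mathcal Lf\|^2\ge\frac12\langle f,-\mathcal Lf\rangle$ extends to the domain of the self-adjoint closure, and the spectrum of $-\mathcal L$ lies in $\{0\}\cup[1/2,\infty)$. A function in the kernel has $\mathcal E(f)=0$ by Fatou's lemma. It is then constant, since births lead from any two states to a common state.

This proves the lemma for finitely supported $f$. For bounded $f$, apply it to $\chi_nf$ and use dominated convergence, noting that $\sum_{x,A}Q(x,A)\le r^*$. $\square$

**Lemma 7** *For every bounded function $f$ on covers, $\operatorname{Var}_{\pi_0}(f)\le C_\Delta\lambda^{-\Delta}\,\mathcal E_0(f)$.*

**Proof :** Put $F(x)=f(\bar x)$. Lemma 6 gives $\operatorname{Var}_{\pi_0}(f)=\operatorname{Var}_\pi(F)\le2\mathcal E(F)$. Use (6) to write $\mathcal E(F)$ as a sum over deaths from a state $y$, and generate $y$ from $\zeta=\bar y$ by a random marking.

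If a grain $g\notin R$ has private set $P$, then $U(\zeta-g)\subseteq P\subseteq g$ and $R\supseteq N_\zeta(P)\setminus\{g\}$. The deaths with $P=\emptyset$ contribute at most $\mathcal E_0(f)$, by (3). For the others Lemma 2 gives

$$\mathcal E(F)\le\mathcal E_0(f)+\sum_\zeta\pi_0(\zeta)\sum_{g\in\zeta}\ \sum_{\substack{P\ne\emptyset\\U(\zeta-g)\subseteq P\subseteq g}}2\theta^{|N_\zeta(P)|-1}\ \mathbb E\Big[\Big(f(\zeta)-f\big(\zeta-g+\textstyle\sum_{i\in P}\sigma_i\big)\Big)^2\Big], \tag{17}$$

where the $\sigma_i\sim q_i$ are independent.

Write $P=\{i_1<\dots<i_s\}$ and $\zeta_t=\zeta+\sigma_{i_1}+\dots+\sigma_{i_t}$. The path $\zeta_0,\dots,\zeta_s,\zeta_s-g$ consists of covers and has at most $\Delta+1$ steps. So the square in (17) is at most $\Delta+1$ times the sum of the squared increments along the path. Each squared increment has the form $(f(\xi)-f(\xi-g^*))^2$, where $\xi=\zeta_t$ for some $1\le t\le s$, and $g^*$ is either the last grain added or $g$.

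For such a term, sum out the repairs after the $t$-th, bound $q_i(B)$ by $\mu_B/\lambda$, and apply (2) $t$ times. At the cost of a factor at most $\lambda^{-\Delta}$, this replaces the sum over $\zeta$ and the first $t$ repairs by a sum over $\xi$, with weight $\pi_0(\xi)$, and over distinct grains $g_1\ni i_1,\dots,g_t\ni i_t$ of $\xi$.

Now fix $\xi$ and $g^*$, and count the terms with $|N_\xi(P)|=n$.

- The set $P$ is $\xi$-connected, since it lies in $g$, and it meets $g^*$. By Lemma 1 there are at most $2^{\Delta n}$ choices for it.
- There are at most $\Delta+1$ choices for the step of the path.
- The grains $g,g_1,\dots,g_t$ all lie in $N_\xi(P)$, so there are at most $n^{\Delta+1}$ choices for them.

In each of these terms $|N_\zeta(P)|-1\ge\max\{n-\Delta-1,0\}$. Comparing with (3) and (4), we see that the sum in (17) is at most $\frac12(C_\Delta-2)\lambda^{-\Delta}\mathcal E_0(f)$. The lemma follows since $\lambda\le1$. $\square$

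We can now prove the main result. Running time counts arithmetic operations, evaluations of elementary functions, and uniform random draws.

**Theorem 2** *Suppose that conditions 1–3 hold. Then the McMC chain of §2.1 has spectral gap at least $\lambda^\Delta/C_\Delta$. The output of `Exact-CCP` has exactly the law of $(Y_A)$ conditioned on $X_1,\dots,X_k$ all being positive, and the expected running time is*

$$O\big(\lambda^{-\Delta}\,m^2\,\ell^2\big),$$

*where the implied constant depends only on $\Delta$.*

**Proof :** The first assertion is Lemma 7. For a function $f$ of the support $\omega$, Equation (3) becomes

$$\mathcal E_0(f)=\sum_\omega\sum_{A\notin\omega}\hat\pi(\omega)\,\mu_A\,\big(f(\omega\cup\{A\})-f(\omega)\big)^2.$$

Since $\mu_A\le\min\{\ell,e^{\mu_A}-1\}$ and $\ell\ge1$, we have $\hat\pi(\omega)\mu_A\le\ell\min\{\hat\pi(\omega),\hat\pi(\omega\cup\{A\})\}$. So $\mathcal E_0(f)$ is at most $2m\ell$ times the Dirichlet form of $\Gamma$. Hence $\Gamma$ has spectral gap at least $\gamma=\lambda^\Delta/(2C_\Delta m\ell)$. Being lazy, it has no negative eigenvalues.

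Each $\hat\pi(\omega)$ is at least the unconditional probability of the support $\omega$. Therefore

$$\min\hat\pi\ge\prod_A\min\{e^{-\mu_A},1-e^{-\mu_A}\}\ge e^{-2m\ell}.$$

With $\varepsilon=8^{-m}$ this gives $\log(1/(\varepsilon\min\hat\pi))\le5m\ell$. The value of $t$ in Table 1 thus meets the requirement of Theorem 1. The accepted $\omega$ has law $\hat\pi$, and the output has law $\pi_0$.

If we maintain the number of members of $\omega$ containing each point, a step of $\Gamma$ costs $O(\Delta)$. Evaluating $a(\omega)$ costs $O(\Delta tm2^m)$ and is required with probability $2\cdot8^{-m}$. So a round has expected cost $O(\Delta t)$, and the expected number of rounds is $1/(1-\varepsilon)\le8/7$. Drawing the $Y_A$ by inversion has expected cost $O(m\ell)$. $\square$

For rational rates, each random decision compares a uniform variable with a number that can be computed to any required precision. The usual digit-by-digit comparison therefore gives an exact implementation with fair random bits, at polynomial extra expected cost.

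## 4 Application to simulation of the conditional Boolean model

Consider a stationary Boolean model in $\mathbb R^n$ with germ intensity $\kappa$ and random compact typical grain $G$, conditioned to cover points $x_1,\dots,x_k$. As in [4, §4], let $Y_A$ count the grains which cover exactly the points $x_i$ with $i\in A$. All the means $\lambda_i$ equal $\kappa\,\mathbb E[\operatorname{vol}G]$, so condition 2 holds with $K=1$. The correlation coefficient of $X_i$ and $X_j$ is $\varrho(x_i-x_j)$, where

$$\varrho(x)=\mathbb E[\operatorname{vol}(G\cap(G+x))]\,\big/\,\mathbb E[\operatorname{vol}G].$$

Theorem 2 therefore has the following consequence.

**Corollary 1** *Let $\lambda=\kappa\,\mathbb E[\operatorname{vol}G]\in(0,1]$. Suppose that almost surely no grain covers more than $\Delta$ conditioning points, and that $\varrho(x_i-x_j)\le c(\Delta,1)\lambda^{\Delta-1}$ for all $i\ne j$. Given the rates $\mu_A$, the counts $(Y_A)$ of the conditional Boolean model can be sampled perfectly in expected time $O(\lambda^{-\Delta}m^2\ell^2)$.*

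Given the counts, the $Y_A$ grains of each type are independent draws from the normalized intensity measure restricted to that type. The grains which cover no conditioning point are unaffected by the conditioning.

For an example in the plane, let $G$ be a uniformly oriented $1\times s$ rectangle. Then $G$ can meet $G+x$ only if the component of $x$ across the rectangle is at most $s$ in absolute value. For $|x|\ge s$ this gives $\varrho(x)\le(2/\pi)\arcsin(s/|x|)\le s/|x|$. So the corollary applies when no such rectangle contains more than $\Delta$ conditioning points and the points are at least $s\lambda^{1-\Delta}/c$ apart.

## 5 Sharpness of the covariance condition

We use the following theorem of Sly & Sun [19] on the antiferromagnetic Ising model with an external field. Fix $\Delta\ge3$, $0<\beta<1$ and $z>0$. Suppose that the map

$$F(x)=z\Big(\frac{1+\beta x}{1+x}\Big)^{\Delta-1}$$

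satisfies $|F'|>1$ at its positive fixed point, which is the condition for non-uniqueness on the $\Delta$-regular tree. Then, unless NP = RP, there is no fully polynomial randomized approximation scheme (FPRAS) for

$$\sum_{I\subseteq V}z^{|I|}\beta^{e(I)} \tag{18}$$

on $\Delta$-regular graphs $(V,E)$. Here $e(I)$ is the number of edges with both ends in $I$.

**Theorem 3** *For each $\Delta\ge3$ there is $\lambda_0>0$ such that the following holds for every fixed rational $\lambda\in(0,\lambda_0]$. Consider the collections with rational rates which satisfy condition 1, have $\lambda_i=\lambda$ for all $i$, and have $\lambda_{ij}\le5\lambda^\Delta$ for all $i\neq j$. Unless NP = RP, no algorithm samples from $\pi_0$ in expected polynomial time for all these collections.*

**Proof :** We first show that such a sampler gives an FPRAS for

$$\mathbb P[X_1,\dots,X_k>0]=\prod_{j=1}^k\mathbb P[X_j>0\mid X_1,\dots,X_{j-1}>0]. \tag{19}$$

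For $T=\{1,\dots,j-1\}$, the subcollection $(X_i:i\in T)$ has rates $\sum_{A:A\cap T=B}\mu_A$, indexed by non-empty $B\subseteq T$, and belongs to the same class. Sample its conditioned summands, split them multinomially among the original sets, and draw the $Y_A$ with $A\cap T=\emptyset$ unconditionally. This simulates the conditional law in the $j$-th factor. By the Harris inequality each factor is at least $1-e^{-\lambda}$. Polynomially many samples therefore estimate every factor to the required relative accuracy.

Given a $\Delta$-regular graph $(V,E)$, take $S=E$ and put $\mu=5\lambda^\Delta$. For each vertex, give rate $\mu$ to the set of edges at that vertex. Give rate $\lambda-2\mu$ to each singleton, which is positive for small $\lambda$. All means equal $\lambda$. Two edges share at most one vertex, so all covariances are at most $\mu$.

Put $\beta=1-e^{-(\lambda-2\mu)}$ and $z=(e^\mu-1)\beta^{-\Delta}$. Let $I$ be the set of vertices whose summands are positive. Exactly $|E|-\Delta|I|+e(I)$ edges have no end in $I$, and each of them is covered by its singleton with probability $\beta$. Hence (19) equals $e^{-\mu|V|}\beta^{|E|}$ times (18).

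As $\lambda\to0$ we have $\beta\to0$ and $z\to5$. At $\beta=0$ the fixed point solves $x(1+x)^{\Delta-1}=z$, and there $|F'(x)|=(\Delta-1)x/(1+x)$. This exceeds 1 exactly when $z>(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, a number which is at most 4. By continuity, $|F'|>1$ at the fixed point for all sufficiently small $\lambda$, and the theorem of Sly & Sun applies. $\square$

## 6 Conclusion

Under conditions 1–3, the almost sure termination proved in [4] can be strengthened, using a different algorithm, to a polynomial bound on the expected running time. For fixed $\Delta\ge3$ and equal small means $\lambda$, Theorems 2 and 3 show that perfect simulation is tractable up to covariances of order $\lambda^\Delta$ and, unless NP = RP, no further.

The result can also be read as a statement about the hard-core model at fugacity $z$ on a linear $n$-uniform hypergraph of maximum degree $\Delta$. Take the hyperedges as points, and give each vertex a summand of rate $\mu=\log(1+1/z)$. The vertices whose summands vanish form the independent set. All means are $n\mu$ and all covariances are at most $\mu$, so Theorem 2 applies when $(cn^\Delta)^{-1/(\Delta-1)}\le\mu\le c$. For fixed $\Delta$ and large $n$ this reaches fugacities of order $n^{\Delta/(\Delta-1)}$, whereas local lemma conditions require $z=O(n)$.

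Some limitations should be noted. The constant $c(\Delta,K)$ is extremely small, and we have not tried to optimize it. Condition 2 is used only in Lemma 4, and we do not know whether it can be dropped. We have not bounded the coalescence time of the CFTP algorithm of [4] itself. Finally, the closely spaced points covered by discs in the experiments of [4] are strongly correlated, and Corollary 1 does not apply to them.
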